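\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label=\textup{(\arabic*)},leftmargin=*}

\title{Non-uniqueness in sparse optimal control of bilinear systems: dimension bounds and nearly extremal examples}
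\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bilinear evolution equations with the control cost $\frac\alpha2\norm{u}_{L^2}^2+\beta\norm{u}_{L^1}$, El Mezegueldy and Dardour proved a separation estimate for optimal controls, and uniqueness on every horizon for stable systems steered to zero when $\beta>0$ and $\alpha$ is large. We show what remains true as $\alpha\to0$. Consider the terminal cost $\frac12\norm{y(T)}^2$, data of norm at most one, arbitrary horizons and control bounds, and semigroups with $\norm{S(t)}\le Me^{-t}$. For $M=1$ and fixed small $\beta>0$, the largest Hausdorff dimension of the set of optimal controls lies between $c\beta^2\theta/\alpha$ and $C\theta/\alpha$, where $\theta=e^{1/(2\beta)}$ is the Gronwall factor in their proof. For $M=1$ and $\beta=0$ it is $\exp((1+o(1))/\sqrt{2e\alpha})$. For every $M>1$ and fixed small $\beta>0$ its order is $\alpha^{-1}\ln(1/\alpha)$, up to an arbitrarily often iterated logarithm. The upper bounds come from a higher-dimensional separation estimate, and the lower bounds from systems whose optimal controls reproduce a prescribed compact subset of a sphere.
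\end{abstract}

\section{Introduction}\label{sec:intro}

The state of a bilinear system is a nonlinear function of the control. Even a convex tracking criterion therefore leads to a nonconvex problem, which may have several solutions. Uniqueness is usually recovered by making the control expensive, whereas computations are usually carried out with a small control weight.

We study the system
\begin{equation}\label{eq:state}
y'(t)=Ay(t)+u(t)By(t),\quad t\in(0,T),\qquad y(0)=y_0,
\end{equation}
with a $C_0$-semigroup $S(t)=e^{tA}$ and a bounded operator $B$ on a real Hilbert space $H$. Problem $(\mathrm P_\beta)$ is to minimize
\begin{equation}\label{eq:cost}
J(u)=\frac{\gamma_1}{2}\norm{y_u(T)-y_T}^2+\frac{\gamma_2}{2}\int_0^T\norm{y_u-y_d}^2\dd t+\frac\alpha2\norm{u}_{L^2}^2+\beta\norm{u}_{L^1}
\end{equation}
over $\Uad:=\{u\in L^2(0,T)\colon a\le u\le b\}$.

\citet{ED} proved two uniqueness results for this problem. By their separation estimate (Theorem~6.2), the set $D$ on which two stationary controls differ is either empty or has measure at least $\alpha/L_\sigma$, where $L_\sigma$ is a Lipschitz constant of the switching function. By their Theorem~6.5, an exponentially stable problem with zero targets and $\beta>0$ has one solution on every horizon once $\alpha$ is large. The second proof bounds $\norm{u}_{L^1}$ by $J(0)/\beta$ and inserts this bound into Gronwall's lemma, which produces a factor $\theta$ that is exponential in $1/\beta$. These results leave three questions. How large can the solution set be when $\alpha$ is small? Must many solutions differ on a larger set than two? And does $\theta$ reflect anything that a system can really do?

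We answer them in terms of dimension. Let $d_M(\alpha,\beta)$ be the supremum of the Hausdorff dimensions of the solution sets over all problems with $\norm{S(t)}\le Me^{-t}$, $\norm B\le1$, $\norm{y_0}\le1$ and tracking cost $\frac12\norm{y(T)}^2$. The horizon and the control bounds are arbitrary. For $M=1$ the Gronwall factor is $\theta=e^{1/(2\beta)}$. We prove that, for fixed small $\beta>0$ and $\alpha\to0$,
\begin{equation}\label{eq:intro}
c\,\beta^2\,\frac{\theta}{\alpha}\le d_1(\alpha,\beta)\le C\,\frac{\theta}{\alpha},\qquad\text{whereas}\qquad \ln d_1(\alpha,0)\sim\frac1{\sqrt{2e\alpha}},
\end{equation}
with absolute constants $c,C>0$. Thus $\theta$ occurs with exactly the right exponent. Moreover, the $L^1$ term reduces the worst-case dimension from a stretched exponential in $1/\alpha$ to a linear function.

Non-uniqueness in tracking problems is known from the work of \citet{Pighin} on semilinear equations and of \citet{CH} on general non-affine control-to-state maps. In both papers the desired data are chosen so that at least two minimizers coexist. \citet[Example~6.8]{ED} give a scalar bilinear problem with a nonzero target and two solutions. In the other direction, \citet{ADH} give a condition under which a stationary point of a semilinear problem is its only solution. These results do not concern the dimension of the solution set.

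The closest spectral result is due to \citet{Agrachev}, who found the asymptotics of the eigenvalues of the second variation along a fixed extremal of a finite-dimensional system. We need a count of eigenvalues that is uniform over systems and horizons. For this we use two classical tools: the dilation of contractions \citep{SNF} and the weak type estimate for triangular truncation \citep{GK}. For semigroups that are not contractive we use a dyadic splitting, whose logarithmic loss is familiar from the estimates of \citet{Peller} and \citet{Haase}. Our examples borrow the device of \citet{Howland} for removing time dependence, and the triangular form of the operators of \citet{Foguel} and \citet{Packel}.

Our first contribution extends the separation estimate to families, for all targets and both tracking terms. For contraction semigroups and finite control bounds, a $d$-dimensional family of stationary controls must vary on a set of measure at least $c\,\alpha d/L_\sigma$. For general semigroups a logarithm is lost. Under the hypotheses of Theorem~6.5 of \citet{ED}, but with no condition on $\alpha$, the dimension of the solution set is then bounded independently of the horizon.

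Our second and main contribution is a construction showing that these bounds are nearly optimal. For small weights, it turns any nonempty compact subset of a sphere of almost the largest permitted dimension into a set of global minimizers. For $\beta>0$ there are no other minimizers. This gives \eqref{eq:intro}. It also shows that the solution sets of these problems are, up to homeomorphism, exactly the nonempty compact subsets of Euclidean spaces.

Third, contractivity matters. For every $M>1$ and fixed small $\beta>0$, the bound $O(1/\alpha)$ fails, and the logarithmic loss is necessary up to an iterated logarithm. To our knowledge, neither the upper nor the lower bounds were known. All our examples have a terminal cost, and the system depends on $\alpha$ and $\beta$.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:clock} and~\ref{sec:matrices} prepare the examples, which are built in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what is left open.

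\section{Setting and preliminaries}\label{sec:setting}

We assume $\alpha>0$, $\beta,\gamma_1,\gamma_2\ge0$, $y_0,y_T\in H$ and $y_d\in L^2(0,T;H)$. The bounds satisfy $-\infty\le a\le0\le b\le\infty$ and $a<b$. We write $\dim$ for Hausdorff dimension in $L^2(0,T)$, $\mathbb S^d$ for the unit sphere of $\R^{d+1}$, and
\[
\ell_1(x):=\ln(2+x),\qquad \ell_{k+1}:=\ell_1\circ\ell_k.
\]

An \emph{evolution family} consists of bounded operators $X(t,s)$, $s\le t$, with $X(t,t)=I$ and $X(t,r)X(r,s)=X(t,s)$, such that $X$ and $X^*$ are strongly continuous. Let $X_u$ be the evolution family of \eqref{eq:state}, so that $y_u(t)=X_u(t,0)y_0$ is the mild solution. If $\norm{S(t)}\le Me^{-\lambda t}$ on $[0,T]$ with $\lambda\ge0$, Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\norm{X_u(t,s)}\le Me^{-\lambda(t-s)}\frac{w_u(t)}{w_u(s)},\qquad w_u(t):=\exp\Bigl(M\norm B\int_0^t\abs u\Bigr).
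\end{equation}
The adjoint state is
\begin{equation}\label{eq:adjoint}
p_u(t)=\gamma_1X_u(T,t)^*\bigl(y_u(T)-y_T\bigr)+\gamma_2\int_t^TX_u(s,t)^*\bigl(y_u(s)-y_d(s)\bigr)\dd s.
\end{equation}
Let $\Psi$ be the sum of the two tracking terms in \eqref{eq:cost}. We use the following facts, whose proofs do not require finite bounds.

\begin{lemma}[{\citealp[Propositions~4.1 and~7.1, Theorem~4.2]{ED}}]\label{lem:known}
The functional $\Psi$ is of class $C^2$ on $L^2(0,T)$. With $z_v(t):=\int_0^tX_u(t,s)By_u(s)v(s)\dd s$,
\begin{equation}\label{eq:second}
\Psi''(u)[v,v]=\gamma_1\norm{z_v(T)}^2+\gamma_2\norm{z_v}_{L^2(0,T;H)}^2+2\int_0^Tv\,\ip{Bz_v}{p_u}\dd t.
\end{equation}
Every solution $u$ of $(\mathrm P_\beta)$ satisfies
\begin{equation}\label{eq:vi}
\Psi'(u)(\tilde u-u)+\alpha\int_0^Tu(\tilde u-u)\dd t+\beta\bigl(\norm{\tilde u}_{L^1}-\norm u_{L^1}\bigr)\ge0\qquad\text{for all }\tilde u\in\Uad.
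\end{equation}
\end{lemma}

We call $u\in\Uad$ \emph{stationary} if it satisfies \eqref{eq:vi}. A \emph{solution} is always a global minimizer. A problem is \emph{of class $M$}, where $M\ge1$, if
\[
\norm{S(t)}\le Me^{-t}\ \ (t\ge0),\qquad\norm B\le1,\qquad\norm{y_0}\le1,\qquad\gamma_1=1,\quad\gamma_2=0,\quad y_T=0.
\]
Thus $d_M(\alpha,\beta)$ is the supremum of the dimensions of the solution sets in this class.

The parameter that governs our estimates is
\begin{equation}\label{eq:R}
R=R(\alpha,\beta):=\max\Bigl\{r\ge0\colon\ \beta r+\frac{\alpha r^2}{2T}\le\frac12e^{-2T}\ \text{ for some }T>0\Bigr\}.
\end{equation}
The constraint implies $\alpha r^2\le Te^{-2T}$, so the maximum is attained at some $T_*>0$. We may take $T_*\le\frac12$, because $e^{2T}$ and $e^{2T}/T$ increase for $T\ge\frac12$. Directly from the definition,
\begin{equation}\label{eq:Rlimits}
2\beta R\le1,\qquad R\le R(\alpha,0)=\frac1{\sqrt{2e\alpha}},\qquad\lim_{\alpha\to0}R(\alpha,\beta)=\frac1{2\beta}\quad(\beta>0).
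\end{equation}
A solution of a problem of class $M$ has $J(u)\le J(0)\le\frac12M^2e^{-2T}$. By the Cauchy--Schwarz inequality, it therefore satisfies
\begin{equation}\label{eq:apriori}
\norm u_{L^1}\le M^2R,\qquad\norm{y_u(T)}\le M.
\end{equation}

Finally, we recall the weak type estimate of Matsaev, Gohberg and Krein. See \citet{GK}, or \citet[Theorem~1.4]{DDPS} for the block form; the matrix form is also recalled in the proof of Lemma~3.2 of \citet{CPSZ}. We write $\norm\cdot_1$ for the trace norm.

\begin{lemma}\label{lem:weak}
There is an absolute constant $C_0$ with the following property. If $P_1,\dots,P_n$ are mutually orthogonal projections in a Hilbert space and $\mathcal W$ is of trace class, then, for every $\varepsilon>0$, the operator $\sum_{i<j}P_j\mathcal WP_i$ has at most $C_0\norm{\mathcal W}_1/\varepsilon$ singular values larger than $\varepsilon$.
\end{lemma}

\section{Dimension and the role of the supports}\label{sec:upper}

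Only the last term of \eqref{eq:second} can be negative, and it is the quadratic form of a Volterra operator. We first count the directions in which such an operator can compete with $\alpha$.

\begin{lemma}\label{lem:volterra}
Let $X$ be an evolution family on $[0,T]$ with $\norm{X(t,s)}\le M$, let $f,g\in L^2(0,T;H)$, and set
\[
(\mathcal Vv)(t):=\int_0^t\ip{X(t,s)f(s)}{g(t)}\,v(s)\dd s,\qquad\Lambda:=\frac{M^2}{\alpha}\norm f_{L^2}\norm g_{L^2}.
\]
There is an operator $\mathcal F$ on $L^2(0,T)$ with $\norm{\mathcal V-\mathcal F}\le\alpha/4$ whose rank is at most $C\Lambda\,\ell_1(\Lambda)$, and at most $C\Lambda$ if $M=1$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
By scaling we may assume $\norm f_{L^2}=\norm g_{L^2}=1$. Let $l\ge0$ be the least integer with $n:=2^l\ge8\Lambda$. Divide $[0,T]$ into $n$ intervals $I_i=(t_{i-1},t_i)$ on each of which $\norm f^2+\norm g^2$ has integral $2/n$. The diagonal blocks of $\mathcal V$ have norm at most $M/n\le\alpha/8$. It remains to count the singular values above $\alpha/8$ of the off-diagonal part $\mathcal V_0$. We use that a kernel $\ip{\tilde f(s)}{\tilde g(t)}$ defines a product of two Hilbert--Schmidt operators, of trace norm at most $\norm{\tilde f}_{L^2}\norm{\tilde g}_{L^2}$.

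Group the intervals in a binary tree with $l$ generations of splittings. If a node $I$ is split at the time $r$, the kernel for $s<r<t$ in $I$ is $\ip{X(r,s)f(s)}{X(t,r)^*g(t)}$. This block has trace norm at most $M^2\norm f_{L^2(I)}\norm g_{L^2(I)}$. The blocks add up to $\mathcal V_0$, and each generation contributes at most $M^2$. Hence $\norm{\mathcal V_0}_1\le lM^2$, and the count is at most $8l\Lambda$.

Now let $M=1$ and $C_i:=X(t_{i+1},t_i)$. Let $E_0,\dots,E_n$ be the coordinate embeddings of $H$ into $H^{n+1}$, and define
\[
V_n:=E_n,\qquad V_i:=V_{i+1}C_i+E_i(I-C_i^*C_i)^{1/2}.
\]
By downward induction, $V_i$ is an isometry into the coordinates $i,\dots,n$, and $V_j^*V_i=X(t_j,t_i)$ for $i\le j$. Let $\mathcal W$ have the kernel
\[
\ip{V_iX(t_i,s)f(s)}{V_{j-1}X(t,t_{j-1})^*g(t)},\qquad s\in I_i,\ t\in I_j,\quad 1\le i,j\le n.
\]
Then $\norm{\mathcal W}_1\le1$, and the blocks with $i<j$ are those of $\mathcal V_0$. By Lemma~\ref{lem:weak}, the count is at most $8C_0\Lambda$.
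\end{proof}

This gives the separation estimate for families.

\begin{theorem}\label{thm:upper}
Assume $\norm{S(t)}\le M$ on $[0,T]$. Let $\mathcal E$ be a nonempty set of stationary controls that coincide outside a measurable set $D$, and suppose that
\[
\Lambda:=\frac{M^2}\alpha\,\sup_{u\in\mathcal E}\,\norm{By_u/w_u}_{L^2(D;H)}\,\norm{w_uB^*p_u}_{L^2(D;H)}<\infty.
\]
Then every point of $\mathcal E$ has a neighbourhood in $\mathcal E$ with a bi-Lipschitz embedding into $\R^N$, where
\[
N\le C\Lambda\,\ell_1(\Lambda),\qquad\text{and}\qquad N\le C\Lambda\quad\text{if }M=1.
\]
The constant $C$ is absolute, and $\dim\mathcal E$ obeys the same bounds.
\end{theorem}

\begin{proof}
Fix $u\in\mathcal E$ and a ball around $u$ on which $\norm{\Psi''-\Psi''(u)}\le\alpha/4$. Let $u_1,u_2\in\mathcal E$ lie in this ball, and put $v:=u_1-u_2$. Test \eqref{eq:vi} for each of the two controls with the other one and add. The $L^1$ terms cancel, and
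\[
0\ge\alpha\norm v_{L^2}^2+\bigl(\Psi'(u_1)-\Psi'(u_2)\bigr)v\ge\tfrac34\alpha\norm v_{L^2}^2+\Psi''(u)[v,v].
\]
Apply Lemma~\ref{lem:volterra} to
\[
X(t,s):=\frac{w_u(s)}{w_u(t)}X_u(t,s),\qquad f:=1_D\,By_u/w_u,\qquad g:=1_D\,w_uB^*p_u,
\]
which is allowed by \eqref{eq:gronwall}. Since $v$ vanishes outside $D$, \eqref{eq:second} gives $\Psi''(u)[v,v]\ge2\ip{\mathcal Vv}{v}$. Hence $\norm{\mathcal Vv}\ge\frac38\alpha\norm v$ and $\norm{\mathcal Fv}\ge\frac18\alpha\norm v$. So $\mathcal F$ is the required embedding. Countably many of these balls cover $\mathcal E$, which bounds its dimension.
\end{proof}

\begin{remark}\label{rem:separation}
Let the bounds $a,b$ be finite. In the notation of \citet{ED}, with $M=M_T$, we have $\norm{y_u}\le K_y$, $\norm{p_u}\le K_p$, $1\le w_u\le E_T$ and $L_\sigma\ge M_T\norm B^2K_yE_TK_p$. Therefore $\Lambda\le M_TL_\sigma\abs D/\alpha$. For contraction semigroups, Theorem~\ref{thm:upper} thus gives
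\begin{equation}\label{eq:separation}
\abs D\ge c\,\frac{\alpha}{L_\sigma}\,\dim\mathcal E
\end{equation}
with an absolute $c>0$. One can take for $D$ the union of the supports.
\end{remark}

For stable systems steered to zero, the bound does not involve the horizon.

\begin{corollary}\label{cor:horizon}
Let $\mathcal E$ in Theorem~\ref{thm:upper} consist of solutions of $(\mathrm P_\beta)$.
\begin{enumerate}
\item Assume $\norm{S(t)}\le Me^{-\lambda t}$ with $\lambda>0$, and let $y_T=0$, $y_d=0$ and $\beta>0$. Set $J_0:=\frac12M^2\norm{y_0}^2(\gamma_1+\frac{\gamma_2}{2\lambda})$ and $\theta:=e^{M\norm BJ_0/\beta}$. Then, for all $T$, $a$ and $b$,
\[
\Lambda\le\frac{M^3\norm B^2J_0\,\theta^2}{\lambda\alpha}.
\]
\item For a problem of class $M$ and any $\beta\ge0$, $\ \Lambda\le M^5e^{M^3R}\min\{\abs D,1\}/\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
In item (1), $\beta\norm u_{L^1}\le J(0)\le J_0$, so $w_u\le\theta$. By \eqref{eq:gronwall} and \eqref{eq:adjoint},
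\[
\frac{\norm{y_u(t)}}{w_u(t)}\le M\norm{y_0}e^{-\lambda t},\qquad w_u(t)\norm{p_u(t)}\le M^2\theta^2\norm{y_0}\Bigl(\gamma_1+\frac{\gamma_2}{2\lambda}\Bigr)e^{-\lambda t}.
\]
In item (2), the first quantity is at most $Me^{-t}$. By \eqref{eq:apriori}, the second is at most $Me^{t-T}w_u(T)\norm{y_u(T)}\le M^2e^{M^3R}e^{t-T}$. Integration over $D$ gives both claims.
\end{proof}

\section{From time-dependent to autonomous systems}\label{sec:clock}

Our examples are designed as ordinary differential equations with a time-dependent control matrix and a time-dependent norm, in which only part of the final state is penalized. The next lemma converts them into problems of class $M$ without any error in the cost. It uses Howland's evolution semigroup, but on a Sobolev space, where point evaluations are vectors and can serve as an exact clock. We identify symmetric matrices with quadratic forms.

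\begin{lemma}\label{lem:clock}
Let $G(t)$, $t\in\R$, be positive definite forms on $\R^n$ that are smooth in $t$, constant near $+\infty$ and near $-\infty$, and satisfy $G(t)\le M^2G(s)$ for $s\le t$. For $\xi=(\hat\xi,g)\in\R^n\times\R^2$ put $\abs\xi_t^2:=G(t)[\hat\xi]+\abs g^2$. Let $\mathsf B$ be a Lipschitz matrix function on $\R$ that vanishes on $[T,\infty)$, and let $\xi_0\in\R^{n+2}$. Assume
\[
\sup_{t\in\R,\ \xi\ne0}\frac{\abs{\mathsf B(t)\xi}_t}{\abs\xi_t}<1,\qquad\abs{\xi_0}_0<e^{-T}.
\]
Then there is a problem of class $M$ with horizon $T$ such that $\norm{y_u(T)}=\abs{g(T)}$ for all $u\in L^2(0,T)$, where $\xi=(\hat\xi,g)$ solves $\xi'=u\mathsf B\xi$, $\xi(0)=\xi_0$.
\end{lemma}

\begin{proof}
Choose $\lambda>1$ with $e^{\lambda T}\abs{\xi_0}_0\le1$, and set
\[
N(t):=e^{\lambda(T-t)}\diag\bigl(G(t)^{1/2},I_2\bigr),\qquad X(t,s):=N(t)N(s)^{-1},\qquad\tilde{\mathsf B}:=N\mathsf BN^{-1}.
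\]
Then $\norm{X(t,s)}\le Me^{-\lambda(t-s)}$ for $s\le t$, and $\tilde{\mathsf B}$ is Lipschitz with $\norm{\tilde{\mathsf B}}_\infty<1$. The derivative of $\mathsf A:=N'N^{-1}$ has compact support, and
\[
\partial_xX(x+t,x)=\int_x^{x+t}X(x+t,r)\mathsf A'(r)X(r,x)\dd r.
\]
This derivative has norm at most $M^2\norm{\mathsf A'}_\infty te^{-\lambda t}$.

Let $H$ be the space of those $f\in H^1(\R;\R^{n+2})$ whose first $n$ components vanish on $[T,\infty)$, with the norm
\[
\norm f^2:=\frac1{2\varepsilon}\int_\R\bigl(\abs f^2+\varepsilon^2\abs{f'}^2\bigr)\dd x.
\]
In this norm, multiplication by a Lipschitz matrix function $\Theta$ is bounded by $\norm\Theta_\infty+\varepsilon\norm{\Theta'}_\infty$. Define $S(t)$ and $B$ through their adjoints,
\[
(S(t)^*f)(x):=X(x+t,x)^{\mathsf T}f(x+t),\qquad(B^*f)(x):=\tilde{\mathsf B}(x)^{\mathsf T}f(x).
\]
Both formulas preserve $H$, because $X$ is block diagonal and $\tilde{\mathsf B}=0$ on $[T,\infty)$. The operators $S(t)^*$ form a semigroup. It is strongly continuous, since translations are and the multipliers tend to $I$ in norm as $t\downarrow0$. Hence $S$ is a $C_0$-semigroup. For small $\varepsilon$ we have $\norm B\le1$ and
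\[
\norm{S(t)}\le Me^{-\lambda t}\bigl(1+\varepsilon M\norm{\mathsf A'}_\infty t\bigr)\le Me^{-t}.
\]

Since $\abs{f(t)}^2\le\int_\R\abs f\abs{f'}\le\norm f^2$, the formula $\ip{k_t\xi}{f}=\xi\cdot f(t)$ defines contractions $k_t\colon\R^{n+2}\to H$. They are continuous in $t$ and satisfy $S(t-s)k_s=k_tX(t,s)$ and $Bk_t=k_t\tilde{\mathsf B}(t)$. Put $y(t):=k_tN(t)\xi(t)$ and $y_0:=y(0)$. Then $\norm{y_0}\le1$, and
\[
S(t)y_0+\int_0^tS(t-s)u(s)By(s)\dd s=k_tN(t)\Bigl(\xi_0+\int_0^tu\mathsf B\xi\dd s\Bigr)=y(t),
\]
so $y=y_u$. Finally, $k_T(\hat\xi,g)=k_T(0,g)$ by the definition of $H$. This vector has norm $\abs g$, as one sees by testing with $f(x)=(0,e^{-\abs{x-T}/\varepsilon}g)$.
\end{proof}

\section{Degenerate quadratic forms}\label{sec:matrices}

We need a nonnegative form $I+K$ with a large kernel. The identity will come from the control cost, and $K$ must be produced by the system from what it remembers of the past control.

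Let $K$ be a real symmetric $n\times n$ matrix with zero diagonal and $I+K\ge0$, and let $K_-$ be its strictly lower triangular part. Regard $\R^i$ as the span of $e_1,\dots,e_i$ in $\R^n$. We say that $K$ is \emph{of type $(M,\Gamma)$}, where $\Gamma>0$, if there are Hilbertian seminorms $\abs\cdot_i$ on $\R^i$ such that
\begin{equation}\label{eq:type}
\abs{e_i}_i\le1,\qquad\abs z_j\le M\abs z_i,\qquad\abs{(K_-z)_i}\le\Gamma\abs z_i\qquad(z\in\R^i,\ 1\le i\le j\le n).
\end{equation}
The \emph{defect} of $K$ is $n^{-1}\dim\ker(I+K)$. With Euclidean norms, $K_0:=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ is of type $(1,1)$ and has defect $\frac12$. A direct sum of copies of $K$ has the same type and defect: at each index, use the seminorm of the block containing it and ignore the other blocks.

A slight increase of $M$ allows a large decrease of $\Gamma$. The next lemma is needed only for the results with $M>1$.

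\begin{lemma}\label{lem:tensor}
Let $K$ have size $n$ and type $(M,\Gamma)$, let $\kappa>0$, and let $l\ge2$ be an integer. There is a matrix of size $(nl)^l$ and type
\[
\Bigl(M(1+\kappa+\kappa^2),\ \frac{\Gamma}{l\kappa^2}\Bigr)
\]
whose defect is at least half that of $K$.
\end{lemma}

\begin{proof}
Tensor products are ordered lexicographically, with the leftmost factor most significant.

\emph{Step 1: the matrix.} Let $E$ be the $l\times l$ matrix with all entries $1/l$. Put $m:=nl$, $K':=K\otimes E$, $P:=I_n\otimes E$ and $Q:=I_m-P$. The matrix $K'$ is of type $(M,\Gamma')$ with $\Gamma':=\Gamma/l$. Indeed, at any index of the $i$th group of $l$ coordinates, it suffices to apply $\abs\cdot_i$ to the vector of group sums. Call these seminorms $\abs\cdot'_1,\dots,\abs\cdot'_m$. On $(\R^m)^{\otimes l}$ define
\[
\tilde K:=\sum_{j=1}^lI_m^{\otimes(l-j)}\otimes K'\otimes Q^{\otimes(j-1)}.
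\]
The projections $I_m^{\otimes(l-j)}\otimes P\otimes Q^{\otimes(j-1)}$ are mutually orthogonal, and their ranks add up to $(1-(1-1/l)^l)m^l\ge m^l/2$. The $j$th term of $\tilde K$ acts on the range of the $j$th projection as a direct sum of copies of $K$, and it vanishes on the complement. Hence $I+\tilde K\ge0$, and the defect is as claimed. As $K'$ has zero diagonal, so does $\tilde K$, and $\tilde K_-$ is obtained by replacing $K'$ with $K'_-$.

\emph{Step 2: the seminorms.} Write an index as $t=(t_l,\dots,t_1)$. Let $\mathcal I_j(t)$ be the interval of indices that share the digits $t_l,\dots,t_{j+1}$ with $t$, so that $\mathcal I_0(t)=\{t\}$. Given a vector $z$, arrange its restriction to $\mathcal I_j(t)$ as an $m\times m^{j-1}$ matrix with rows indexed by the $j$th digit. Replace the rows $t_j,\dots,m$ by zero and call the result $Z_j(t)$. Define
\[
r_j(t)^2:=\sum_{\text{columns }x\text{ of }Z_j(t)}\bigl(\abs x'_{t_j}\bigr)^2,\qquad r(t)^2:=\sum_jr_j(t)^2.
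\]
Let $o_j(t)$ be $Q^{\otimes(j-1)}$ applied to row $t_j$ of $K'_-Z_j(t)$, regarded as a vector supported in $\mathcal I_{j-1}(t)$. Then $\abs{o_j(t)}\le\Gamma'r_j(t)$. Let $f(t)$ be the restriction of $\sum_jo_j(t)$ to the indices $\ge t$. Its entry at $t$ is $(\tilde K_-z)_t$. Set
\[
\abs z_t^2:=\abs z^2+\kappa^2r(t)^2+\kappa^4\abs{f(t)}^2/\Gamma'^{\,2}.
\]
This is a quadratic form in $z$, with $\abs{e_t}_t=1$ and $\abs{(\tilde K_-z)_t}\le\Gamma'\kappa^{-2}\abs z_t$.

\emph{Step 3: only one scale changes.} Let $s<t$, let $z$ be supported on the indices $\le s$, and let $j$ be the most significant position at which $s$ and $t$ differ. For $i>j$, the quantities $r_i$ and $o_i$ are the same at $s$ and at $t$. For $i<j$ they vanish at $t$, because $\mathcal I_i(t)$ lies after $s$. The matrix $Z_j(t)$ is $Z_j(s)$ with row $s_j$ restored, and that row has norm at most $\abs z$. Hence \eqref{eq:type} for $K'$ gives $r_j(t)\le M(r_j(s)+\abs z)$.

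For $i\le j$, the vector $o_i(s)$ is supported before $t$. So $f(t)$ is the restriction of $f(s)+o_j(t)$ to the indices $\ge t$. Altogether,
\[
r(t)\le M\bigl(r(s)+\abs z\bigr),\qquad\abs{f(t)}/\Gamma'\le\abs{f(s)}/\Gamma'+M\bigl(r(s)+\abs z\bigr).
\]
Thus the vector $(\abs z,\kappa r,\kappa^2\abs f/\Gamma')$ at $t$ is bounded entrywise by $M(I+\kappa\Sigma+\kappa^2\Sigma^2)$ times the same vector at $s$, where $\Sigma$ is the lower shift on $\R^3$. This gives $\abs z_t\le M(1+\kappa+\kappa^2)\abs z_s$.
\end{proof}

We iterate the lemma a fixed number of times. For $M\ge1$ and an integer $k\ge2$, put
\begin{equation}\label{eq:pi}
\pi(d):=d\quad\text{if }M=1,\qquad\pi(d):=d\,\frac{\ell_k(d)}{\ell_1(d)}\quad\text{if }M>1.
\end{equation}

\begin{proposition}\label{prop:matrix}
For every integer $d\ge1$ there is a matrix $K$ of some size $n$ and type $(M,\Gamma)$ with $\dim\ker(I+K)\ge d+3$ and $\Gamma n\le C\pi(d)$. The constant depends only on $M$ and $k$, and it is absolute for $M=1$.
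\end{proposition}

\begin{proof}
If $M=1$, or if $d$ stays bounded, take $d+3$ copies of $K_0$. Otherwise choose $\kappa>0$ with $(1+\kappa+\kappa^2)^k=M$. We claim that, for $j=1,\dots,k$ and all large real $x$, there is a matrix of type $(M^{j/k},C_j/x)$ and defect at least $2^{-j-1}$ whose size $n$ satisfies $\ln n\le C_jx\,\ell_j(x)$.

For $j=1$, apply Lemma~\ref{lem:tensor} to $K_0$ with $l=\lceil x\rceil$. To pass from $j$ to $j+1$, apply it with $l=\lceil x/\ell_1(x)\rceil$ to the matrix that the claim provides for the value $\ell_1(x)$. The new $\Gamma$ is at most $C_j\kappa^{-2}/x$, and the logarithm of the new size is at most
\[
l\bigl(\ln l+C_j\ell_1(x)\ell_{j+1}(x)\bigr)\le C_{j+1}\,x\,\ell_{j+1}(x).
\]

Now let $d$ be large, and use the claim with $j=k$ and $x=\ell_1(d)/(2C_k\ell_k(d))\le d$. The resulting matrix has size at most $d$ and $\Gamma=2C_k^2\ell_k(d)/\ell_1(d)$. Take the smallest direct sum of its copies whose size is at least $2^{k+1}(d+3)$.
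\end{proof}

To use Lemma~\ref{lem:clock}, we turn the seminorms into a smooth family of norms.

\begin{lemma}\label{lem:norms}
Let $K$ have size $n$ and type $(M,\Gamma)$, and let $I_1<\dots<I_n$ be disjoint compact intervals. There are forms $G(t)$ on $\R^n$ as in Lemma~\ref{lem:clock} such that $\abs z^2\le4G(t)[z]$ for all $t$ and $z$, and
\[
G(t)[e_i]\le2,\qquad\abs{(K_-z)_i}^2\le4\Gamma^2G(t)[z]\qquad(t\in I_i,\ z\in\R^n).
\]
\end{lemma}

\begin{proof}
Let $P_i$ be the projection onto $\R^i$, and let $\vartheta:=4^{-1/n}$. By \eqref{eq:type} and Young's inequality, there is $C'\ge0$ such that
\[
\abs{P_jz}_j^2\le\vartheta^{-1}M^2\abs{P_iz}_i^2+C'\abs{P_jz-P_iz}^2\qquad(i<j).
\]
Hence the forms
\[
G_i[z]:=\vartheta^i\bigl(\abs{P_iz}_i^2+\abs{P_iz}^2+(C'+1)\abs{z-P_iz}^2\bigr)
\]
satisfy $G_j\le M^2G_i$ for $i\le j$. Let $G=G_i$ on $I_i$, $G=G_1$ before $I_1$ and $G=G_n$ after $I_n$. In each gap, move smoothly and monotonically along the segment from $G_i$ to $G_{i+1}$.

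If $s$ lies in $I_i$ or in the following gap and $t\ge s$, then $G(t)$ is a convex combination of $G(s)$ and of forms $G_j$ with $j\ge i+1$. Each such $G_j$ is bounded by $M^2G_i$ and by $M^2G_{i+1}$, and so by $M^2G(s)$. Thus $G(t)\le M^2G(s)$. The other inequalities follow from \eqref{eq:type} and $\frac14\le\vartheta^i\le1$.
\end{proof}

\section{Prescribed solution sets and lower bounds}\label{sec:lower}

We now build the examples. The optimal controls first spend almost the whole budget $J(0)$ on amplifying a small component of the state by a factor of order $e^R$. This component then multiplies a quadratic functional of the control, which cancels the control cost on a convex set. The terminal cost cuts that set with a sphere.

\begin{theorem}\label{thm:example}
There is an absolute constant $R_0$, and for $M\ge1$ and $k\ge2$ there is a constant $C_*$, absolute for $M=1$, with the following property. Let $\alpha>0$, $\beta\ge0$ and an integer $d\ge1$ satisfy
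\[
R\ge R_0,\qquad\delta:=C_*\,\alpha\,Re^{-R}\,\pi(d)\le\frac1R,
\]
with $R$ and $\pi$ as in \eqref{eq:R} and \eqref{eq:pi}. Let $\mathcal K\subset\mathbb S^d$ be nonempty and compact. Then there are a problem of class $M$ with $T\le1$ and a set $\mathcal S$ of controls with values in $[0,R^2]$ such that:
\begin{enumerate}
\item $\mathcal S$ is isometric in $L^2(0,T)$ to $s\mathcal K$ for some $s>0$, and its elements coincide outside an interval of length $\delta$;
\item for all bounds $a\le0$ and $b\ge R^2$, every element of $\mathcal S$ solves $(\mathrm P_\beta)$;
\item if in addition $\beta>0$ or $a=0$, there are no other solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps~1 and~2 construct the quadratic functional. Steps~3 and~4 define a terminal cost and find its minimizers, and Step~5 realizes it by a system. Put $\tau:=1/R$. Numerical inequalities that hold for small $\tau$ are ensured by the choice of $R_0$. With $T_*$ from Section~\ref{sec:setting}, set
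\[
T_1:=T_*+\tau,\qquad T_2:=T_*+2\tau,\qquad T:=T_*+4\tau\le1,\qquad Z:=[T_2,T].
\]
Let $D$ be the central interval of $Z$ of length $\delta$, with left half $D_1$ and right half $D_2$. Write $\mathcal C_I(u):=\int_I(\frac\alpha2u^2+\beta\abs u)\dd t$. Take $K$, $n$ and $\Gamma$ from Proposition~\ref{prop:matrix}.

\emph{Step 1: a degenerate form on $L^2(Z)$.} Choose disjoint compact intervals $I_1<\dots<I_n$ of length $\delta/(3n)$ in $D_1$. Let $\psi_i\ge0$ be the tent function on $I_i$ with $L^2$ norm one. Its height $h$ satisfies $h^2=9n/\delta$. Put $\psi:=(\psi_1,\dots,\psi_n)$.

Let $(\omega_j)_{j\ge1}$ be dense in the unit sphere of $\R^n$, and let $\phi_j\ge0$ be nonzero tent functions of slope one with disjoint supports in $D_2$. Set
\[
\omega:=\varepsilon\sum_j\phi_j\omega_j,\qquad\Omega:=\int\omega\omega^{\mathsf T}\dd t,\qquad\mathbf c:=\omega-\Omega\psi-K_-^{\mathsf T}\psi,
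\]
with $\varepsilon>0$ so small that $\abs{\omega-\Omega\psi}\le\Gamma h$ everywhere. The functions $\psi$, $\omega$ and $\mathbf c$ are Lipschitz and supported in $D$. The forms $G(t)$ of Lemma~\ref{lem:norms} satisfy
\begin{equation}\label{eq:coupling}
G(t)[\psi(t)]\le2h^2,\qquad\abs{\mathbf c(t)\cdot\zeta}\le4\Gamma h\,G(t)[\zeta]^{1/2}\qquad(t\in\R,\ \zeta\in\R^n).
\end{equation}

For $u\in L^2(Z)$ let $z(t):=\int_{T_2}^tu\psi$ and $x:=z(T)$. The $\psi_i$ are orthonormal and vanish on $D_2$, so
\[
\mathcal Q(u):=\norm{u-\omega\cdot x}_{L^2(Z)}^2+Kx\cdot x=\norm{u-(\psi+\omega)\cdot x}_{L^2(Z)}^2+(I+K)x\cdot x.
\]
Thus $\mathcal Q\ge0$, and $\mathcal Q$ vanishes exactly on $V:=\iota\ker(I+K)$, where $\iota x:=(\psi+\omega)\cdot x$ is injective. We have $z=x$ on $D_2$, $z(t)\in\R^i$ on $I_i$, and $(K+\Omega)x\cdot x=2\int u\,\psi\cdot(K+\Omega)z\dd t$. Expanding the first expression for $\mathcal Q$ therefore gives
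\begin{equation}\label{eq:causal}
\norm u_{L^2(Z)}^2-\mathcal Q(u)=2\int_Zu\;\mathbf c\cdot z\dd t.
\end{equation}

\emph{Step 2: cutting out $\mathcal K$.} The space $V':=\{v\in V\colon\int_{D_1}v=\int_{D_2}v=0\}$ has dimension at least $d+1$. We may therefore regard $\mathcal K$ as a subset of its $L^2$ unit sphere. Define
\[
u_1(t):=\max_{x\in\iota^{-1}\mathcal K}\bigl(-\omega(t)\cdot x\bigr),\qquad u_*:=u_1-\psi\cdot\int u_1\omega\dd t+C''\sum_i\psi_i,
\]
with $C''$ so large that $u_*+v\ge0$ on $D_1$ for all $v$ in the unit ball of $V$. The function $u_*$ is Lipschitz and supported in $D$. It is orthogonal to $V'$, because $\ip{u_*}{\iota x}=C''\sum_ix_i$ is a multiple of $\int_{D_1}\iota x$.

For $v=\iota x\in V$, the inequality $u_*+v\ge0$ on $D_2$ says that $-\omega_j\cdot x\le\max_{x'\in\iota^{-1}\mathcal K}(-\omega_j\cdot x')$ for all $j$. Since the $\omega_j$ are dense,
\begin{equation}\label{eq:hull}
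\{v\in V\colon u_*+v\ge0\}=\conv\mathcal K.
\end{equation}

Let $\chi\colon\R\to[0,1]$ be Lipschitz, equal to $1$ on $D$ and to $0$ outside $Z$. For $s>0$ define
\[
q(u):=\frac\alpha2\norm u_{L^2(Z)}^2+\beta\int_Z\chi u\dd t-\frac\alpha2\mathcal Q(u-su_*),\qquad q_0:=\frac{\alpha s^2}2\bigl(\norm{u_*}_{L^2}^2+1\bigr)+\beta s\int_Zu_*\dd t.
\]
Then
\begin{equation}\label{eq:gap}
\mathcal C_Z(u)-q(u)=\frac\alpha2\mathcal Q(u-su_*)+\beta\int_Z\bigl(\abs u-\chi u\bigr)\dd t\ge0.
\end{equation}
If $\beta>0$, equality forces $u\ge0$. For $u\ge0$, by \eqref{eq:hull}, equality holds exactly when $u=s(u_*+v)$ with $v\in\conv\mathcal K$. In that case $\mathcal C_Z(u)=q_0+\frac\alpha2s^2(\norm v_{L^2}^2-1)$. The unit vectors of $\conv\mathcal K$ are the points of $\mathcal K$. Hence $q_0>0$ and
\begin{equation}\label{eq:cut}
\{u\ge0\colon\mathcal C_Z(u)=q(u)=q_0\}=s(u_*+\mathcal K).
\end{equation}
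By \eqref{eq:causal},
\begin{equation}\label{eq:q}
q(u)=q(0)+\int_Zu\,\bigl(\rho+\alpha\,\mathbf c\cdot z\bigr)\dd t,\qquad\rho=\beta\chi+s\rho_*,
\end{equation}
where $\rho_*$ is a fixed linear combination of $u_*$ and the components of $\psi$ and $\omega$. Recall that $\beta\le\tau/2$. We fix $s$ so small that
\begin{equation}\label{eq:small}
\norm\rho_\infty\le\tau,\qquad q_0+\abs{q(0)}\le\tau/3,\qquad s\norm{u_*+v}_\infty\le1\quad(v\in\mathcal K).
\end{equation}

\emph{Step 3: the amplification and the terminal cost.} Put
\[
E:=e^{-2T_*}\in[1/e,1],\qquad\mu:=E-20\tau\ge\tfrac13,\qquad r:=R-70,\qquad\eta:=1-\tau.
\]
Let $\psi_0$ equal $1$ on $(-\infty,T_1]$ and $0$ on $[T_2,\infty)$, and be affine on $[T_1,T_2]$. Let $\varphi(U)$ be the minimum of $\mathcal C_{(0,T_2)}(u)$ under the constraint $\int_0^{T_2}\psi_0u=U$. Testing with constant controls on $(0,T_*)$ and using \eqref{eq:R}, we get
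\begin{equation}\label{eq:budget}
\varphi(r)\le\tfrac12E(1-70\tau),\qquad\varphi(2R)\le2.
\end{equation}
Choose $\nu>0$ so that $u_0:=(\nu\eta\psi_0-\beta)_+/\alpha$ satisfies $\int_0^{T_2}\psi_0u_0=r$. Pointwise, $u_0$ is the only minimizer of $\frac\alpha2u^2+\beta\abs u-\nu\eta\psi_0u$. So it is the only control attaining $\varphi(r)$, and
\begin{equation}\label{eq:tangent}
\varphi(U)\ge\varphi(r)+\nu\eta(U-r)\qquad(U\in\R).
\end{equation}
Taking $U=2R$ gives $\nu\le2\tau/\eta\le3\tau$. Also $0\le u_0\le r/T_1\le R^2$.

For $u\in L^2(0,T)$, let $U:=\int_0^{T_2}\psi_0u$, $m:=e^{\eta(U-r)}$ and $q:=q(u|_Z)$. Define
\begin{equation}\label{eq:outputs}
g_1:=\sqrt\mu\,(1-m)+\frac{\nu-q_0}{\sqrt\mu},\qquad g_2:=\sqrt\tau-\frac{mq-q_0}{\sqrt\tau},
\end{equation}
and $J(u):=\frac12(g_1^2+g_2^2)+\mathcal C_{(0,T)}(u)$.

\emph{Step 4: the global minimizers.} Put
\[
J_*:=\frac{(\nu-q_0)^2}{2\mu}+\frac\tau2+\varphi(r)+q_0,\qquad\Delta:=mq_+-q_0.
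\]
Replacing $q$ by $q_+$ does not increase $g_2^2$. By \eqref{eq:gap} and $m(2-m)\le1$, we have $\mathcal C_Z(u)\ge q_+\ge(\Delta+q_0)(2-m)$. Expanding the squares gives
\begin{align*}
J(u)-J_*&\ge\frac\mu2(m-1)^2-\nu(m-1)-\Delta(m-1)+\frac{\Delta^2}{2\tau}+\varphi(U)-\varphi(r)\\
&=\Phi+\frac1{2\tau}\bigl(\Delta-\tau(m-1)\bigr)^2,
\end{align*}
where
\[
\Phi:=\frac{\mu-\tau}2(m-1)^2-\nu(m-1)+\varphi(U)-\varphi(r).
\]
By \eqref{eq:tangent}, $\varphi(U)-\varphi(r)\ge\nu\ln m$. We distinguish three ranges.
\begin{itemize}[leftmargin=*]
\item If $m\ge\frac12$, then $\ln m\ge(m-1)-(m-1)^2$, and $\Phi\ge(\frac{\mu-\tau}2-3\tau)(m-1)^2$.
\item If $\tau\le m<\frac12$, then $\Phi\ge\frac{\mu-\tau}8+3\tau\ln\tau>0$.
\item If $m<\tau$, then $\varphi(U)\ge0$ and \eqref{eq:budget} give $\Phi\ge\frac{\mu-3\tau}2-\varphi(r)\ge\frac\tau2(70E-23)>0$.
\end{itemize}
Thus $J\ge J_*$ on all of $L^2(0,T)$. Equality requires $m=1$ and $\Delta=0$, and then $u=u_0$ on $(0,T_2)$ and $\mathcal C_Z(u)=q=q_0$. Conversely, these last conditions give $J(u)=J_*$. By \eqref{eq:gap} and \eqref{eq:cut}, the set $\mathcal S:=u_0+s(u_*+\mathcal K)$ has properties (1)--(3) for the functional $J$.

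\emph{Step 5: the system.} For $\xi=(m,\zeta,g_1,g_2)\in\R\times\R^n\times\R^2$ define
\[
\mathsf B(t)\xi:=\Bigl(\eta\psi_0m,\ \ m\psi,\ \ -\sqrt\mu\,\eta\psi_0m,\ \ -\tau^{-1/2}\bigl[(\eta\psi_0q(0)+\rho)m+\alpha\,\mathbf c\cdot\zeta\bigr]\Bigr).
\]
This function is Lipschitz and vanishes for $t\ge T$. As initial values take $m(0)=e^{-\eta r}$ and $\zeta(0)=0$, and let $g_1(0),g_2(0)$ be the values of \eqref{eq:outputs} at $u=0$. Along $\xi'=u\mathsf B\xi$, the first component equals $e^{\eta(U-r)}$ throughout $Z$, and $\zeta=mz$ there. Integrating the last two equations with the help of \eqref{eq:q} shows that $g_1(T),g_2(T)$ are given by \eqref{eq:outputs}.

It remains to check the two inequalities of Lemma~\ref{lem:clock} for the norms
\[
\abs\xi_t^2:=W^2m^2+\frac{W^2}{36h^2}G(t)[\zeta]+g_1^2+g_2^2,\qquad W:=\sqrt\tau\,e^{\eta r}\ge\sqrt\tau\,e^{R-71}.
\]
By \eqref{eq:small} and $\abs{\nu-q_0}\le3\tau$, we have $g_1(0)^2\le\mu+7\tau$ and $g_2(0)^2\le2\tau$. Therefore
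\[
\abs{\xi(0)}_0^2\le\mu+10\tau=E-10\tau<Ee^{-8\tau}=e^{-2T}.
\]
For $t\le T_2$ only the terms with $\psi_0$ are present, and
\[
\abs{\mathsf B(t)\xi}_t^2\le\eta^2\bigl(1+2W^{-2}\bigr)\abs\xi_t^2\le\eta^2(1+\tau)\abs\xi_t^2\le\eta\abs\xi_t^2.
\]
For $t\ge T_2$ those terms vanish, and \eqref{eq:coupling} and \eqref{eq:small} give
\[
\abs{\mathsf B(t)\xi}_t\le\Bigl(\frac{\sqrt2}6+e^{-\eta r}+\frac{24\,\alpha\Gamma h^2}{\sqrt\tau\,W}\Bigr)\abs\xi_t.
\]
The first two terms are at most $\frac14$ each. The third is at most $216e^{71}\alpha\,\Gamma n\,Re^{-R}/\delta$. By Proposition~\ref{prop:matrix}, it is at most $\frac14$ if $C_*$ is large enough. Lemma~\ref{lem:clock} now provides a problem of class $M$ whose cost is $J$.
\end{proof}

Together with Section~\ref{sec:upper}, this yields the bounds announced in the introduction.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,R_1>0$ such that the following hold.
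\begin{enumerate}
\item If $\alpha>0$, $\beta\ge0$ and $R=R(\alpha,\beta)\ge R_1$, then
\[
\frac{c}{R^2}\,\frac{e^R}{\alpha}\le d_1(\alpha,\beta)\le C\,\frac{e^R}\alpha.
\]
\item If $0<\beta<1/(2R_1)$ and $\theta=e^{1/(2\beta)}$, then $c\beta^2\theta/\alpha\le d_1(\alpha,\beta)\le C\theta/\alpha$ for all sufficiently small $\alpha$.
\item As $\alpha\to0$, $\ \ln d_1(\alpha,0)=(2e\alpha)^{-1/2}+O(\ln(1/\alpha))$.
\item If $M>1$, $k\ge2$ and $0<\beta<1/(2R_1)$, there are $c',C'>0$, depending only on $M$, $k$ and $\beta$, such that for all sufficiently small $\alpha$
\[
\frac{c'}\alpha\,\frac{\ell_1(1/\alpha)}{\ell_k(1/\alpha)}\le d_M(\alpha,\beta)\le\frac{C'}\alpha\,\ell_1(1/\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Corollary~\ref{cor:horizon}(2). For the lower bounds we apply Theorem~\ref{thm:example} with $\mathcal K=\mathbb S^d$.

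In item (1), take $d=\lfloor e^R/(C_*\alpha R^2)\rfloor$. Since $\alpha R^2\le1/(2e)$, we have $d\ge1$ if $R_1\ge R_0$ is large enough. Items (2) and (3) follow from item (1) and \eqref{eq:Rlimits}.

In item (4), take $d=\lceil c'\alpha^{-1}\ell_1(1/\alpha)/\ell_k(1/\alpha)\rceil$. For small $\alpha$ we have $\alpha^{-1}\le d\le\alpha^{-2}$ and $R_1\le R\le1/(2\beta)$. As $\ell_k(x^2)\le2\ell_k(x)$, this gives $\pi(d)\le4c'/\alpha$. Hence $\delta\le1/R$ if $c'$ is small.
\end{proof}

The same examples limit any improvement of the separation estimate.

\begin{remark}\label{rem:sharp}
Fix $0<\beta<1/(2R_1)$ and $M=1$. For each $d$ and all small $\alpha$, Theorem~\ref{thm:example} gives a $d$-dimensional sphere of solutions that coincide outside a set of measure at most $C\alpha d/(\beta\theta)$. By Theorem~\ref{thm:upper} and Corollary~\ref{cor:horizon}(2), no problem of class $1$ achieves less than $c\,\alpha d/\theta$.

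The examples allow $b=-a=1/(4\beta^2)$ and have $T\le1$, so $L_\sigma$ is bounded independently of $\alpha$ and $d$. Hence \eqref{eq:separation} has the right order in both $\alpha$ and $d$. The case $d=1$ shows that the order $\alpha$ cannot be improved by assuming more solutions, even uncountably many. It also shows that an estimate $\abs D\ge\alpha/L(\beta)$, valid for pairs of solutions throughout class $1$ and for all $\alpha$, requires $L(\beta)\ge c\beta\theta$.
\end{remark}

Finally, compactness and finite dimension are the only topological restrictions.

\begin{corollary}\label{cor:topology}
Fix $M\ge1$ and $0<\beta<1/(2R_1)$. A nonempty topological space is homeomorphic to the solution set of a problem of class $M$, for some $\alpha>0$, if and only if it is homeomorphic to a compact subset of a Euclidean space.
\end{corollary}

\begin{proof}
A compact subset of $\R^d$ embeds into $\mathbb S^d$, and Theorem~\ref{thm:example} applies for small $\alpha$.

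Conversely, a sequence of solutions is bounded in $L^2$ and has a weakly convergent subsequence. Along it the states converge uniformly \citep[Theorem~3.6]{BMS}, so the limit is a solution. Both control terms are weakly lower semicontinuous and their sum converges to its value at the limit. Hence the $L^2$ norms converge to the norm of the limit, and the convergence is strong. The solution set is thus compact. It embeds locally into $\R^N$ by Theorem~\ref{thm:upper} and Corollary~\ref{cor:horizon}, and a finite partition of unity gives a global embedding into a Euclidean space.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For stable bilinear systems steered to zero with $\beta>0$, what survives of uniqueness at small $\alpha$ is a bound on the dimension of the solution set that does not depend on the horizon. For the normalized terminal-cost problems with $M=1$ and small weights, the worst case is $e^R/\alpha$ up to a factor $O(R^2)$, where $R$ is the elementary a priori bound on the $L^1$ norm of a solution. Capping $R$ at $1/(2\beta)$ is therefore a real effect of the sparse cost, and Gronwall's lemma loses nothing in the exponent.

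Two gaps remain in Theorem~\ref{thm:main}: the factor $R^2$ for $M=1$, and the iterated logarithm for $M>1$. Our examples have $\alpha\le1/(2eR^2)$, so they do not show that the threshold for uniqueness must itself be exponential in $1/\beta$. They are also tailored transport systems with a terminal cost. We do not know the worst case for a purely running cost, or for a fixed equation such as the bilinear heat equation.

\end{document}
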